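# Second-Order Capacity of the Physically Degraded Gaussian Half-Duplex MAC with Generalized Feedback at Full-Cooperation Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines exact second-order coding rates for the two-user physically degraded Gaussian half-duplex multiple access channel with generalized feedback (MAC-GF). The listen–transmit schedule is fixed in advance, and the energy constraints hold for every transmission. The results apply at the full-cooperation points of the capacity boundary, where both rates are positive and private messages are strictly suboptimal. For sufficiently strong inter-user links, these are all boundary points off the axes.

For arbitrary schedules, the second-order region is a half-plane with a closed-form dispersion. For the three-slot schedule of Abu Al Haija and Vu, it is a half-plane given by an explicit Gaussian optimization, and it is strictly smaller at every error probability. Three slots therefore achieve these boundary points but not their dispersion. Both converses apply to all codes on the respective schedules. The first holds even where the cut-set bound is loose. The second shows that, in any three-slot code operating near capacity, the destination can succeed only when each user can approximately decode the other.

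## I. Introduction

Cooperation increases the rates at which two users can reach a common destination. It also makes information cross two noisy links in turn, and a system with a deadline needs to know what this costs in blocklength. The standard model is the multiple access channel with generalized feedback (MAC-GF) of Willems et al. [3], which contains the relay channel [4]. Its full-duplex coding scheme uses a long chain of dependent blocks. Tandon and Ulukus [5] derive outer bounds for it, and Tuninetti [6] finds the Gaussian capacity region within a constant gap.

Abu Al Haija and Vu [1] propose a half-duplex design with short decoding delay. Each user speaks once while the other listens, both then transmit together, and the destination decodes jointly over the three slots. They prove that this scheme achieves the capacity of the physically degraded Gaussian three-slot channel. In [2], they find that over strong inter-user links the best version is full cooperation, in which the users exchange their entire messages. These results concern infinite blocklength. They leave open how short the block can be, and whether three slots make it shortest.

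Second-order asymptotics [8], [9] is the natural setting for these questions. Exact results are known for the Gaussian MAC with degraded message sets (Scarlett and Tan [10]), and for the corner points of the Gaussian MAC and the Gaussian broadcast channel (Tan [12], [13]). Kosut [11] gives a general second-order converse for the MAC, and Kosut et al. [14] study cooperation through a noiseless facilitator. No encoder in these models observes a noisy signal. For the full-duplex degraded Gaussian relay channel under expected power constraints, Fong and Tan [15] bound the second-order term. They also prove strong converses for networks whose cut-set bound is tight [16]. We know of no published exact second-order region for users that cooperate over noisy links.

In this paper, we find that region for the degraded channel of [1] at every full-cooperation point, as defined in Section II. Let $(\lambda_1,\lambda_2)$ be the normal to the boundary at such a point $(R_1,R_2)$. Near it, the best codes of length $n$ and error probability $\varepsilon$ satisfy
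$$\lambda_1\log M_1+\lambda_2\log M_2=n(\lambda_1R_1+\lambda_2R_2)-\Delta\sqrt n+o(\sqrt n).$$
Over all fixed schedules, $\Delta=\sqrt{\mathsf V}\,\Phi^{-1}(1-\varepsilon)$ with an explicit $\mathsf V$. Over three-slot schedules, $\Delta$ equals an explicit and strictly larger number $\Delta_3(\varepsilon)$.

The scheme that attains $\mathsf V$ uses acknowledgments between the users. It draws on stop-feedback coding [17] and dynamic decode-forward [18], but it adapts the power and keeps the schedule fixed.

The main work is in the converses, which add two lemmas to the change-of-measure method of [8], [9]. The first shows that information which the users have not shared must be paid for by a loss of coherence. It plays the role of wringing [11], [19] and, like [12], separates out a low-dimensional subspace. The second shows that a three-slot code has no useful alternative to decoding at the users. Its proof uses the regularity of Gaussian mixtures, as in [21], and we apply it through Gaussian concentration of an information density, as in [22].

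Section II gives the channel model. Sections III and IV present the two coding schemes, and Section V the matching outer bounds. Section VI states and compares the second-order regions, and Section VII concludes. The longer proofs are in the appendices.

## II. Channel Model

Logarithms are natural, $j\in\{1,2\}$ and $k\in\{1,2,3\}$. Let
$$C(x)=\tfrac12\log(1+x),\qquad V(x)=\frac{x(x+2)}{2(1+x)^2}.$$
We write $\Phi$ for the standard normal distribution function and $\varphi_N$ for the density of a vector with i.i.d. $\mathcal N(0,N)$ entries.

### A. Channel and Codes

A *schedule* assigns a mode to each of $n$ channel uses. In mode $j$, user $j$ transmits and the other user listens. In mode 3, both transmit. Mode $k$ is used $n_k$ times. As in [1], the schedule does not depend on the data; data-dependent switching is a different model [7].

Let $X_j\in\mathbb R^{n_j}$ and $U_j\in\mathbb R^{n_3}$ collect the symbols of user $j$ in modes $j$ and 3, and put $X_3=U_1+U_2$. The other user overhears $T_j$, and the destination receives $Y=(Y_1,Y_2,Y_3)$, where
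$$T_j=X_j+Z_j,\qquad Y_j=T_j+Z_j',\qquad Y_3=X_3+Z_3. \tag{1}$$
The noises $Z_j,Z_j',Z_3$ are independent white Gaussian, with variances $N_j\in(0,1)$, $1-N_j$ and $1$. This is the channel of [1, Theorem 6], with the direct gains absorbed into the powers, $N_1=K_{10}^2/K_{12}^2$ and $N_2=K_{20}^2/K_{21}^2$.

The message pair $W=(W_1,W_2)$ is uniform on a product set of size $M=M_1M_2$. Each transmitted symbol is a function of the sender's message and of what the sender has overheard so far. We require
$$\|X_j\|^2+\|U_j\|^2\le nP_j$$
for all messages and noise realizations. *Success* is the event that the destination recovers $W$ from $Y$. A *three-slot code* uses modes 1, 2, 3 in three consecutive slots of any lengths.

### B. Full-Cooperation Points

We call $R=(R_1,R_2)$ a *full-cooperation point* if there are positive numbers $\alpha_k,p_k,b_j,\theta_j$, with $\sum_k\alpha_k=b_1+b_2=1$, that satisfy (2)–(4) below. Here
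$$C_j=C(p_j/N_j),\quad \mu_3=\frac1{2(1+p_3)},\quad \mu_j=\frac{\mu_3}{b_j},\quad \nu=C(p_3)-\mu_3p_3.$$
The conditions are
$$R_j=\alpha_jC_j,\qquad R_1+R_2=\sum_k\alpha_kC(p_k),\qquad \alpha_jp_j+\alpha_3b_j^2p_3=P_j, \tag{2}$$
$$\frac{\theta_j}{2(N_j+p_j)}+\frac1{2(1+p_j)}=\mu_j,\qquad \theta_jC_j+C(p_j)-\mu_jp_j=\nu, \tag{3}$$
$$\kappa_j:=\frac{\theta_j}{2(\mu_j-\mu_3)}<1. \tag{4}$$

Condition (2) describes the decode-forward scheme of [1] without private messages. Its slot fractions are $\alpha_k$, its received powers are $p_k$, and user $j$ supplies the fraction $b_j$ of the coherent amplitude. Condition (3) says that these parameters are stationary for the weights $\lambda_j=1+\theta_j$. Condition (4) says that moving power to a private message strictly lowers the weighted rate.

**Proposition 1.** *For all $P_1,P_2>0$ there is $N_0>0$ such that, if $N_1,N_2<N_0$, every boundary point of the capacity region with $R_1,R_2>0$ is a full-cooperation point.*

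*Proof.* See Appendix D. ∎

Fix a full-cooperation point and its parameters for the rest of the paper. For $L\in\mathbb R^2$, consider sequences of codes with
$$\log M_j=nR_j+L_j\sqrt n+o(\sqrt n),\qquad\text{and put }\Delta=-\lambda_1L_1-\lambda_2L_2. \tag{5}$$
Let $\varepsilon^*(L)$ be the infimum, over such sequences, of the limit superior of the average error probability. Let $\varepsilon_3^*(L)$ be the same infimum over three-slot codes.

### C. Information Densities

For $x,z\in\mathbb R^m$, define
$$\imath_{N,p}(x;x+z)=\log\frac{\varphi_N(z)}{\varphi_{N+p}(x+z)}=d_{N,p}(m,\|x\|^2)+\frac{2\langle x,z\rangle-\frac pN(\|z\|^2-mN)}{2(N+p)}, \tag{6}$$
where
$$d_{N,p}(m,E)=mC(p/N)+\frac{E-mp}{2(N+p)}.$$
We call the two terms of (6) the drift and the noise term. The densities at the listeners and at the destination split accordingly:
$$i_j=\imath_{N_j,p_j}(X_j;T_j)=d_j+g_j,\qquad i_0=\sum_k\imath_{1,p_k}(X_k;Y_k)=d_0+g_0. \tag{7}$$
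Put $S_j=U_j/b_j$. The *mismatch* of the users is $D=\mu_3b_1b_2\|S_1-S_2\|^2$.

**Lemma 1.** *For every schedule and all inputs,*
$$\theta_1d_1+\theta_2d_2+d_0=n\lambda\cdot R-D-\sum_j\mu_j\left(nP_j-\|X_j\|^2-\|U_j\|^2\right). \tag{8}$$

*Proof.* By (3), the left side equals $n\nu+\sum_k\mu_k\|X_k\|^2$. Expanding the squares gives $\mu_3\|X_3\|^2=\sum_j\mu_j\|U_j\|^2-D$. Finally, (2) and (3) give $\lambda\cdot R=\nu+\mu_1P_1+\mu_2P_2$. ∎

Let $(G_1,H_1)$, $(G_2,H_2)$ and $H_0$ be independent and centered Gaussian, and put $G_0=H_0+H_1+H_2$. Their laws are specified by
$$\begin{aligned}
\operatorname{Var}G_j&=\alpha_jV(p_j/N_j),&\operatorname{Var}H_j&=\frac{\alpha_jN_jp_j(2+N_jp_j)}{2(1+p_j)^2},\\
\operatorname{Var}G_0&=\sum_k\alpha_kV(p_k),&\operatorname{Cov}(G_j,H_j)&=\frac{\alpha_jN_jp_j(2+p_j)}{2(N_j+p_j)(1+p_j)}.
\end{aligned} \tag{9}$$
The variable $H_1$ models the part of $g_0$ that user 2 can learn in the first slot, namely
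$$h=\frac{2\langle X_1,Z_1\rangle-p_1(\|Z_1\|^2-n_1N_1)}{2(1+p_1)}.$$

**Lemma 2.** *Suppose that $X_1$ is a function of $W$, that $X_2$ is a function of $(W,Z_1)$, and that $X_3$ is determined before $Z_3$ is drawn. Suppose also that $n_k/n\to\alpha_k$, and that $\|X_k\|^2/n\to\alpha_kp_k$ uniformly over outcomes. Then:*

1. *Given $W$, the law of $(g_1,h)/\sqrt n$ converges to that of $(G_1,H_1)$.*
2. *Given $(W,Z_1)$, the law of $(g_2,g_0-h)/\sqrt n$ converges to that of $(G_2,G_0-H_1)$.*

*In both cases the conditional distribution functions converge uniformly, in probability.*

*Proof.* Given the past, rotate the coordinates of a slot so that its input is a constant vector. The noise terms of that slot become sums of i.i.d. variables, and the central limit theorem applies.

For the second claim, the contribution of slot 1 to $g_0-h$ is
$$\frac{2\langle X_1-p_1Z_1,Z_1'\rangle-p_1(\|Z_1'\|^2-n_1(1-N_1))}{2(1+p_1)}.$$
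The same rotation applies to it, since $\|X_1-p_1Z_1\|^2/n\to\alpha_1(p_1+p_1^2N_1)$ in probability. The three contributions use independent noises and have deterministic limiting conditional laws. Computing their covariances gives (9). The convergence is uniform because the limiting distribution functions are continuous. ∎

## III. Coding Scheme with Acknowledgments

Define the dispersion $\mathsf V=\operatorname{Var}(\theta_1G_1+\theta_2G_2+G_0)$, that is,
$$\mathsf V=\sum_k\alpha_kV(p_k)+\sum_j\alpha_j\left[\theta_j^2V(p_j/N_j)+\frac{\theta_jN_jp_j(2+p_j)}{(N_j+p_j)(1+p_j)}\right]. \tag{10}$$

**Theorem 1.** *At a full-cooperation point, $\varepsilon^*(L)\le\Phi(-\Delta/\sqrt{\mathsf V})$. A fixed schedule with $O(n^{1/4}\log n)$ slots suffices.*

We describe the scheme here and analyze it in Appendix A. Put $\gamma=n^{2/5}$ and $\ell=\lfloor n^{2/3}\rfloor$. Let $\mathsf{Sh}(m,p,E)$ be the law $\mathcal N(0,pI_m)$ conditioned on $E-1\le\|x\|^2\le E$.

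### A. Schedule

User 1 and then user 2 each have $n_j=\lfloor\alpha_jn\rfloor$ data symbols. The *checkpoints* of user $j$ are the multiples of $\lceil n^{1/4}\rceil$ within $\sqrt n\log n$ of $n_j-\ell$. After each checkpoint, the listener has $\lceil\log^2n\rceil$ symbols in which to send one bit by repeating $\pm1$. The remaining $n_3$ uses form the joint slot.

The acknowledgments take $o(\gamma)$ time and energy. The destination ignores them, and we omit them from $n_j$, $X_j$ and (7).

### B. Codebook Generation

Split $w_j=(w_j^a,w_j^b)$ into a main part and a tail, of sizes
$$M_j^a=\lceil e^{nR_j+L_j\sqrt n-\ell C_j}\rceil,\qquad M_j^b=\lceil e^{\ell C_j}\rceil.$$
Generate the following words independently.

- For each $w_j^a$, draw a main word. Its first $t$ symbols, where $t$ is the first checkpoint, have law $\mathsf{Sh}(t,p_j,tp_j)$. Its later symbols are i.i.d. $\mathcal N(0,p_j)$.
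- For each $w_j$ and checkpoint $\tau_j$, draw a tail word from $\mathsf{Sh}(n_j-\tau_j,p_j,E_j^b)$, where $E_j^b$ solves $d_{N_j,p_j}(n_j-\tau_j,E_j^b)=\log M_j^b+3\gamma$.
- For each *control word* $c=(\tau_1,\tau_2)$, put $E_j=\tau_jp_j+E_j^b$, $e_j=nP_j-E_j-\gamma$ and $E_3=(\sqrt{e_1}+\sqrt{e_2})^2$. For each $(w_1,w_2,c)$, draw a joint word from $\mathsf{Sh}(n_3,p_3,E_3)$.

### C. Encoding

User $j$ sends its main word until it is acknowledged, at checkpoint $\tau_j$. It then fills its remaining data symbols with its tail word. In the joint slot, both users select the joint word $X_3$, and user $j$ sends $U_j=\sqrt{e_j/E_3}\,X_3$. A user falls silent if its next symbol would violate the energy constraint.

### D. Decoding

*At each user.* The listener acknowledges at the first checkpoint at which some main word has density $\imath_{N_j,p_j}$ above $\log M_j^a+2\gamma$, and selects that word. It decodes the tail with the threshold $\log M_j^b+2\gamma$. If no word or several words pass a test, it uses a default value.

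*At the destination.* Each candidate $(w,c)$ specifies three words $x_1,x_2,x_3$. It is accepted if, for every $A\subseteq\{1,2\}$,
$$\sum_{k\in A\cup\{3\}}\imath_{1,p_k}(x_k;Y_k)>\sum_{j\in A}\log M_j+\begin{cases}6\gamma,&A=\{1,2\},\\ n^{3/4},&\text{otherwise.}\end{cases} \tag{11}$$
The destination outputs the message pair of an accepted candidate.

*Remark 1.* An early acknowledgment leaves more time for the tail, which then needs less energy. The saving is spent in the joint slot. In this way, the fluctuations of the three receivers are pooled into one weighted sum.

## IV. Three-Slot Scheme

Define
$$\begin{aligned}
F(y)&=\sup_{a\in\mathbb R}\ \mathbb P\left(G_2\ge-a,\ G_0-H_1\ge\theta_2a-y\right),\\
\Psi(\Delta)&=\sup_{a\in\mathbb R}\ \mathbb E\left[\mathbf 1\{G_1\ge-a\}\,F(\Delta-\theta_1a+H_1)\right].
\end{aligned} \tag{12}$$
Both functions are nondecreasing. They are also Lipschitz, because $G_0-H_1$ has a bounded density.

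**Theorem 2.** *At a full-cooperation point, $\varepsilon_3^*(L)\le1-\Psi(\Delta)$.*

Fix $\eta>0$. The probability that defines $F$ is Lipschitz in $y$, uniformly in $a$. Hence there are a number $a_1$ and a function $a_2(\cdot)$ with finitely many steps such that
$$\mathbb P\big(G_1>-a_1,\ G_2>-a_2(H_1),\ G_0>\theta_1a_1+\theta_2a_2(H_1)-\Delta\big)\ge\Psi(\Delta)-\eta. \tag{13}$$

*Codebook generation.* Take $n_j=\lfloor\alpha_jn\rfloor$, and do not split the messages. The control word $c$ is now one of the finitely many values of $a_2$. Let $E_j$ solve $d_{N_j,p_j}(n_j,E_j)=\log M_j+a_j\sqrt n$. Draw a word from $\mathsf{Sh}(n_1,p_1,E_1)$ for each $w_1$, and a word from $\mathsf{Sh}(n_2,p_2,E_2)$ for each $(w_2,c)$. Define $e_j$, $E_3$ and the joint words as in Section III.

*Encoding and decoding.* User 2 decodes $w_1$ with the threshold $\log M_1+2\gamma$. It then computes $Z_1$ and $h$, sets $c=a_2(h/\sqrt n)$, and sends the word for $(w_2,c)$. User 1 decodes this pair with the threshold $\log M_2+2\gamma$. The joint slot and the decoder (11) are unchanged. The error analysis is in Appendix A.

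*Remark 2.* Here the safety margin $a_j\sqrt n$ is chosen before the noise of slot $j$ occurs. Whatever part of it the listener does not need is lost.

## V. Outer Bounds

**Theorem 3.** *At a full-cooperation point, every sequence of codes satisfying (5), on any fixed schedules, has error probability at least $\Phi(-\Delta/\sqrt{\mathsf V})-o(1)$.*

**Theorem 4.** *At a full-cooperation point, every sequence of three-slot codes satisfying (5) has error probability at least $1-\Psi(\Delta)-o(1)$.*

The proofs are in Appendices B and C. We state their two main lemmas here. A statement holds *on success* if the probability that success occurs and the statement fails tends to zero.

Let $T=(T_1,T_2)$. Since $X_j$ is a causal function $x_j(W_j,T)$, the density of $(W,T)$ is
$$M^{-1}f_1(w_1,t)f_2(w_2,t),\qquad f_j(w_j,t)=\varphi_{N_j}(t_j-x_j(w_j,t)).$$
Thus $W_1$ and $W_2$ are independent given $T$. This is the property behind the observation in [1] that dependence balance holds automatically. Let $\pi_j$ be the posterior law of $W_j$ given $T$, and put
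$$r_j=-\log\pi_j(W_j),\qquad \iota_j=\log M_j-r_j.$$
These measure the unshared and the shared information of user $j$.

**Lemma 3 (Cost of unshared information).** *There is $\kappa<1$ such that every sequence of codes satisfies, on success,*
$$\theta_1r_1+\theta_2r_2\le\kappa D+\log^4n.$$

**Lemma 4 (Forced decoding).** *Consider a sequence of three-slot codes satisfying (5). Fix $\rho>0$, and let*
$$B_j=\{w:\|x_j(w,T)-X_j\|^2\le\rho n\}.$$
*Then $\pi_j(B_j)\ge1/n$ on success.*

*Remark 3.* Lemma 3 goes beyond the cut-set bound. In that bound, lower the input correlation in the joint slot from $1$ to $1-\eta$. The sum of the three cuts with weights $(\theta_1,\theta_2,1)$ changes by
$$2\alpha_3\mu_3b_1b_2p_3(\kappa_1+\kappa_2-1)\eta+O(\eta^2).$$
By (3), shifting energy between slots redistributes this change among the cuts. So when $\kappa_1+\kappa_2>1$, the cut-set bound is loose at $R$ even to first order.

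## VI. Second-Order Capacity Regions

Let $\sigma_j^2=\operatorname{Var}G_j$, $\sigma_H^2=\operatorname{Var}H_1$ and $\sigma_*^2=\operatorname{Var}(G_0-H_1)$. Define
$$\Delta_3(\varepsilon)=\min\{\Delta:\Psi(\Delta)\ge1-\varepsilon\},\qquad \sqrt{\mathsf V_3}=\theta_1\sigma_1+\sqrt{\sigma_H^2+(\theta_2\sigma_2+\sigma_*)^2}.$$

**Theorem 5.** *At every full-cooperation point of the channel (1), and for every $\varepsilon\in(0,1)$,*
$$\begin{aligned}
\{L:\varepsilon^*(L)\le\varepsilon\}&=\{L:\lambda\cdot L\le-\sqrt{\mathsf V}\,\Phi^{-1}(1-\varepsilon)\},\\
\{L:\varepsilon_3^*(L)\le\varepsilon\}&=\{L:\lambda\cdot L\le-\Delta_3(\varepsilon)\}.
\end{aligned}$$
*The second region is strictly smaller. Moreover, $\mathsf V_3>\mathsf V$ and*
$$\Delta_3(\varepsilon)\ge\sqrt{\mathsf V_3}\,\Phi^{-1}(1-\varepsilon),$$
*and the ratio of the two sides tends to 1 as $\varepsilon\to0$.*

*Proof.* The two regions follow from Theorems 1–4.

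For strict inclusion, note that $F(y)\le\mathbb P(\theta_2G_2+G_0-H_1\ge-y)$. Hence
$$\Psi(\Delta)\le\sup_a\mathbb P(G_1\ge-a,\ \theta_2G_2+G_0\ge\theta_1a-\Delta).$$
This probability is continuous in $a$ and vanishes as $a\to\pm\infty$, so the supremum is attained. The pair $(G_1,\theta_2G_2+G_0)$ has a positive density, and the event is a quadrant inside the half-plane $\{\theta_1G_1+\theta_2G_2+G_0\ge-\Delta\}$. Thus $\Psi(\Delta)<\Phi(\Delta/\sqrt{\mathsf V})$ for every $\Delta$.

The triangle inequality for standard deviations gives $\mathsf V\le\mathsf V_3$. It is strict because $G_2$ and $G_0-H_1$ are not proportional.

For the lower bound on $\Delta_3$, we have
$$F(y)\le\sup_a\min\left\{\Phi\Big(\frac a{\sigma_2}\Big),\Phi\Big(\frac{y-\theta_2a}{\sigma_*}\Big)\right\}=\Phi\Big(\frac y{\theta_2\sigma_2+\sigma_*}\Big).$$
Averaging over $H_1$ and repeating this step for the outer supremum gives $\Psi(\Delta)\le\Phi(\Delta/\sqrt{\mathsf V_3})$.

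Conversely, let $\Delta=z\sqrt{\mathsf V_3}$ with $z>0$. In (12), choose the outer parameter $\sigma_1z$ and the inner parameter $\sigma_2\sqrt{(z^2-H_1^2/\sigma_H^2)_+}$. By the Cauchy–Schwarz inequality, all three inequalities in (12) hold whenever
$$G_1\ge-\sigma_1z,\qquad \frac{H_1^2}{\sigma_H^2}+\frac{G_2^2}{\sigma_2^2}\le z^2,\qquad \frac{H_1^2}{\sigma_H^2}+\frac{(G_0-H_1)^2}{\sigma_*^2}\le z^2.$$
Thus $\Psi(z\sqrt{\mathsf V_3})\ge1-3e^{-z^2/2}$, which proves the last claim. ∎

*Numerical example.* Let $N_1=N_2=1/4$, so that each inter-user gain is twice the direct gain. Take $b_j=1/2$ and $p_3=3$. Solving (2) and (3) gives the following rounded values.

| $P_j$ | $R_j$ | $\alpha_j$ | $p_j$ | $\theta_j$ | $\kappa_j$ | $\mathsf V$ | $\mathsf V_3$ |
|---|---|---|---|---|---|---|---|
| 0.798 | 0.289 | 0.284 | 1.668 | 0.240 | 0.96 | 0.503 | 0.715 |

This is a full-cooperation point at which the cut-set bound is loose. In the second-order approximation, the blocklength needed for a given rate gap is proportional to $\Delta^2$. For every $\varepsilon<1/2$, three slots therefore need a block longer than the best schedule by a factor of at least $\mathsf V_3/\mathsf V\approx1.42$.

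## VII. Conclusion

We have determined the second-order capacity region of the physically degraded Gaussian half-duplex MAC-GF at its full-cooperation points, both for arbitrary fixed schedules and for three slots. A three-slot code must let each user approximately decode the other, so it must commit to safety margins in advance. Brief acknowledgments recover those margins and attain the optimal dispersion. The points on the axes, the points that need private messages, and schedules with a bounded number of slots larger than three are not settled here.

## Appendix A: Error Analysis of the Two Schemes

### A. Errors Common to Both Schemes

By Stirling's formula, the $\chi^2_m$ density at $m(1+u)$, for $|u|\le1/2$, is
$$\exp\left\{-\tfrac m2\big(u-\log(1+u)\big)-O(\log m)\right\}.$$
Every shell that we use has $n^{2/3}/2\le m\le n$ and $|E-mp|=O(\sqrt n\log n)$. Its conditioning event therefore has probability at least $\exp\{-O(n^{1/3}\log^2n)\}\ge e^{-\gamma}$.

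For an i.i.d. $\mathcal N(0,p)$ word $\bar X$, we have $\mathbb E\,e^{\imath_{N,p}(\bar X;y)}=1$ for every $y$. Suppose a candidate is independent of the received signal and consists of independent pieces, at most $s$ of which are shell words and the rest i.i.d. Gaussian. Markov's inequality gives
$$\mathbb P(\text{its density exceeds }t)\le e^{s\gamma-t}. \tag{14}$$

We analyze an ideal transmission. In it, the users are given the correct messages and control word, nobody falls silent, and $\tau_j$ is the first checkpoint at which the true main word passes its test (the last checkpoint if there is none). The actual transmission agrees with it unless a true word fails a listener's test, a false word passes one, an acknowledgment is misread, or an energy budget is exceeded.

In the ideal transmission, the false words tested by a listener are independent of what it hears. By (14) and a union bound, one of them passes with probability $O(ne^{-\gamma})$. Some acknowledgment is misread with probability at most $ne^{-\Omega(\log^2n)}$.

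At the destination, classify a candidate with $w\ne W$ by the set $A$ of users whose main part is wrong. In the three-slot scheme, the main part is the whole message. The candidate's words with indices in $A\cup\{3\}$ are independent of $Y$ and contain at most five shells. The class has at most $n^2\prod_{j\in A}M_j$ members, times a factor $e^{O(\ell)}$ if $A\ne\{1,2\}$. By (11) and (14), the probability of accepting any wrong message pair vanishes.

The true candidate passes the tests with $A\ne\{1,2\}$ with probability tending to one. Indeed, by (2), its first-order margin in such a test is
$$n\sum_{j\notin A}\alpha_j\big(C_j-C(p_j)\big)>0.$$

With probability tending to one, $\|X_j\|^2=E_j+o(\gamma)$. For the i.i.d. part of a main word, which has length $O(\sqrt n\log n)$, this follows from Kolmogorov's maximal inequality. Each user thus stays within its budget and leaves $O(\gamma)$ energy unused. Also, $e_j=n\alpha_3b_j^2p_3+O(\sqrt n\log n)$, so $D=O(\log^2n)$. Lemma 1 now gives
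$$\theta_1d_1+\theta_2d_2+d_0=n\lambda\cdot R+O(\gamma). \tag{15}$$
It remains to examine the listeners' tests and the test $A=\{1,2\}$ for the true words.

### B. Proof of Theorem 1

At the first checkpoint $t$, the density of the true main word is $tC_j+O_{\mathbb P}(\sqrt n)$. By Kolmogorov's inequality, it then grows with slope $C_j$, up to a uniform error $o_{\mathbb P}(\gamma)$. The threshold is $(n_j-\ell)C_j+O(\sqrt n)$. So, with probability tending to one, the threshold is crossed after the first checkpoint and before the last, with overshoot $o(\gamma)$.

The true tail has density $\log M_j^b+3\gamma+O_{\mathbb P}(\sqrt\ell)$, so it also passes. Adding the two parts gives $i_j=\log M_j+O_{\mathbb P}(\gamma)$. Then (15) yields
$$i_0-\log M=\Delta\sqrt n+\theta_1g_1+\theta_2g_2+g_0+o_{\mathbb P}(\sqrt n).$$

The $O(\ell)$ data symbols that follow each user's first checkpoint contribute $O_{\mathbb P}(\sqrt\ell)$ to the noise terms. Lemma 2 applies to the other symbols, conditionally on the codebook. Hence the success probability is at least $\Phi(\Delta/\sqrt{\mathsf V})-o(1)$. Some deterministic codebook does at least as well. ∎

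### C. Proof of Theorem 2

The choice of $E_j$ and (15) give
$$\begin{aligned}
i_j-\log M_j&=a_j\sqrt n+g_j+O(1),\\
i_0-\log M&=(\Delta-\theta_1a_1-\theta_2a_2)\sqrt n+g_0+o(\sqrt n).
\end{aligned}$$
By Lemma 2, the probability that all three tests are passed converges to the left side of (13). Select a deterministic codebook and let $\eta\to0$. ∎

## Appendix B: Proof of the Outer Bound for Arbitrary Schedules

### A. A Geometric Lemma

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $S_1,S_2$ be independent random vectors with $\|S_1-S_2\|\le n$. There is a deterministic set $\mathcal C$ with $\log|\mathcal C|=O(\log^3n)$ such that*
$$\operatorname{dist}(S_1,\mathcal C)^2+\operatorname{dist}(S_2,\mathcal C)^2\le(1+\delta)\|S_1-S_2\|^2+3$$
*with probability $1-O(1/(\delta^2\log n))$. The implied constants are absolute.*

*Proof.* Put $m=\lceil\log^2n\rceil$, and fix a scale $s\in\{1,2,4,\dots\}$ with $s\le2n$. Let $\beta=\mathbb P(\|S_1-S_2\|\le s\mid S_1)$.

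Draw centers $c_1,\dots,c_m$ independently from the law of $S_2$. The probability that $\|S_1-S_2\|\le s$ while no center is within $s$ of $S_1$ is $\mathbb E[\beta(1-\beta)^m]\le1/m$. Fix centers for which this bound holds.

Let $A_l$ be the event that $c_l$ is the first center within $s$ of $S_1$. The matrix
$$\mathbb E\left[(S_1-c_l)(S_1-c_l)^{\mathsf T}\mathbf 1_{A_l}\right]$$
has trace at most $s^2\mathbb P(A_l)$. Let $\mathcal H_l$ be the span of its top $m$ eigenvectors, or the whole space if the dimension is smaller. Let $\Pi_l$ be the projection onto $\mathcal H_l^\perp$. The remaining eigenvalues are at most $s^2\mathbb P(A_l)/m$. By independence,
$$\sum_l\mathbb E\left[\langle\Pi_l(S_1-c_l),S_2-c_l\rangle^2\,\mathbf 1_{A_l}\mathbf 1\{\|S_2-c_l\|\le2s\}\right]\le\frac{4s^4}m.$$
So, outside an event of probability $(1+256\delta^{-2})/m$, the condition $\|S_1-S_2\|\le s$ implies that some $A_l$ occurs and that this inner product is at most $\delta s^2/8$. In that case,
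$$\|\Pi_l(S_1-c_l)\|^2+\|\Pi_l(S_2-c_l)\|^2\le\|S_1-S_2\|^2+\delta s^2/4.$$

For every scale and every $l$, add to $\mathcal C$ a 1-net of the ball of radius $2s$ about $c_l$ in $c_l+\mathcal H_l$. Such a net needs at most $(1+4s)^m$ points. It ensures that $\operatorname{dist}(S_j,\mathcal C)^2\le\|\Pi_l(S_j-c_l)\|^2+1$ in the case above.

Finally, take a union bound over the $O(\log n)$ scales and use the smallest scale with $s\ge\|S_1-S_2\|$. It satisfies $s^2\le1+4\|S_1-S_2\|^2$, which gives the claim. ∎

### B. Proof of Lemma 3

Condition on $T$. Then $S_1$ and $S_2$ are independent and have norm $O(\sqrt n)$. Take $\mathcal C$ from Lemma 5. Let $c_j(w_j)$ be a point of $\mathcal C$ nearest to $S_j(w_j)$, and put $\xi_j=b_j(S_j-c_j(W_j))$.

Condition also on $(W_2,Y_1,Y_2)$, which leaves the law $\pi_1$ of $W_1$ unchanged. The messages of user 1 now have disjoint decoding regions $\mathcal D_w\subseteq\mathbb R^{n_3}$. Let $Q_c=\mathcal N(b_1c+U_2,I)$. The log-likelihood ratio of the true law of $Y_3$ given $W_1$ against $Q_{c_1(W_1)}$ is $\|\xi_1\|^2/2+\langle\xi_1,Z_3\rangle$. Hence
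$$\mathbb P\left(\text{success},\ r_1>\tfrac12\|\xi_1\|^2+\langle\xi_1,Z_3\rangle+t\right)\le e^{-t}\sum_wQ_{c_1(w)}(\mathcal D_w)\le|\mathcal C|e^{-t}.$$
The same holds for user 2. Take $t=\log(n|\mathcal C|)$.

Since $\xi_j$ is independent of $Z_3$, we have $|\langle\xi_j,Z_3\rangle|\le\|\xi_j\|\log n$ with probability tending to one. Thus, on success,
$$r_j\le\tfrac12(1+\delta)b_j^2\operatorname{dist}(S_j,\mathcal C)^2+O(\log^3n).$$
By (4), $\theta_jb_j^2/2=\kappa_j\mu_3b_1b_2$. Lemma 5 therefore gives
$$\theta_1r_1+\theta_2r_2\le(1+\delta)^2\max_j\kappa_j\cdot D+O(\log^3n).$$
All bounds are uniform in $T$. Choose $\delta$ so that $(1+\delta)^2\max_j\kappa_j<1$. ∎

### C. Structure of Codes near Capacity

Put $Z_j^\circ=Z_j-N_j(Z_j+Z_j')$. This noise has variance $N_j(1-N_j)$ and is independent of $Z_j+Z_j'$. It satisfies
$$T_j-N_jY_j=(1-N_j)X_j+Z_j^\circ. \tag{16}$$
By (16), all inputs can be reconstructed recursively in time from $(W,Y,Z^\circ)$. The density of this triple is $M^{-1}\prod_k\varphi_1(y_k-x_k)$ times the density of $Z^\circ$.

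Let $\mathbb Q$ be the law under which $W$, $Y$ and $Z^\circ$ are independent, $W$ and $Z^\circ$ keep their laws, and $Y$ has density $q(y)=\prod_k\varphi_{1+p_k}(y_k)$. Then $d\mathbb P/d\mathbb Q=e^{i_0}$, and success has $\mathbb Q$-probability at most $1/M$. So for every event $\mathcal E$ with $\mathbb Q(\mathcal E\mid W,Y)\le\beta$,
$$\mathbb P(\text{success},\ \mathcal E,\ i_0\le\log M+t)\le\beta e^t. \tag{17}$$

Let $\bar f_j$ be the average of $f_j$ over $w_j$. Then
$$\mathbb E\,e^{\iota_1-i_1}=\int\varphi_{N_1+p_1}(t_1)\bar f_2(t)\,dt=1,$$
as one sees by integrating in reverse time order. The same holds for user 2. Markov's inequality and (17) with $\beta=1$ show that, on success,
$$i_j-\iota_j\ge-\log n,\qquad i_0-\log M\ge-\log n. \tag{18}$$

Put $g=\theta_1g_1+\theta_2g_2+g_0$. Lemma 1, the energy constraints and (5) give
$$\sum_j\theta_j(i_j-\iota_j)+(i_0-\log M)+\Big(D-\sum_j\theta_jr_j\Big)\le\Delta\sqrt n+g+o(\sqrt n). \tag{19}$$
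On success, (18) bounds the first terms from below, and Lemma 3 shows that the last bracket is at least $(1-\kappa)D-\log^4n$. Each of $g_1,g_2,g_0$ is a sum of martingale differences with total variance $O(n)$. It follows that, on success,
$$D,\quad r_j,\quad |i_j-\iota_j|,\quad |i_0-\log M|\quad\text{are all }O(\sqrt n\log n). \tag{20}$$

Next, replace one variance $1+p_k$ in $q$ by $(1+p_k)/(1+u)$, where $u=\pm n^{-1/4}$. This changes $i_0$ by
$$\frac{u\|Y_k\|^2}{2(1+p_k)}-\frac{n_k}2\log(1+u).$$
The modified density still satisfies (18). By (20), the change is therefore at least $-O(\sqrt n\log n)$ on success. Using both signs of $u$ gives $\|Y_k\|^2=n_k(1+p_k)+o(n)$, and hence $\|X_k\|^2=n_kp_k+o(n)$. Then (20) gives $\log M_j=\iota_j+r_j=n_jC_j+o(n)$.

To prove Theorems 3 and 4, we may pass to a subsequence along which the success probability has a positive limit. Since the $n_k$ are deterministic, we conclude that
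$$n_k/n\to\alpha_k,\qquad\text{and on success}\quad\big|\|X_k\|^2/n-\alpha_kp_k\big|\le\delta_n, \tag{21}$$
for some deterministic $\delta_n\to0$.

### D. Proof of Theorem 3

By (19), $g\ge-\Delta\sqrt n-o(\sqrt n)$ on success. To bound the probability of this event, we adapt the transform argument of [20].

A channel use in mode $k$ adds $xA_k+A_k'$ to $g$. Here $x$ is the current entry of $X_k$, $A_k$ is linear in the fresh noise, and $A_k'$ is a centered quadratic form in it. A Gaussian integral gives, for small real $u$,
$$\mathbb E\,e^{\mathrm iu(xA_k+A_k')}=e^{-x^2\psi_k(u)-\chi_k(u)},$$
where
$$\psi_k(u)=\tfrac12u^2\operatorname{Var}A_k+O(|u|^3),\qquad \chi_k(u)=\tfrac12u^2\operatorname{Var}A_k'+O(|u|^3).$$

Form $\tilde g$ from $g$ in two steps. First, replace the inputs of mode $k$ by zero once their energy would exceed $n(\alpha_kp_k+\delta_n)$. Second, append one term per mode, with fresh noise, whose input brings the energy to exactly this value. By (21), $\tilde g-g=o(\sqrt n)$ on success.

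The running product of the factors $\exp\{\mathrm iu(xA_k+A_k')+x^2\psi_k(u)+\chi_k(u)\}$ is a bounded martingale. Since the total energies are now deterministic,
$$\mathbb E\,e^{\mathrm iu\tilde g}=\exp\Big\{-\sum_k\big[n(\alpha_kp_k+\delta_n)\psi_k(u)+(n_k+1)\chi_k(u)\big]\Big\}.$$
Hence $\tilde g/\sqrt n$ converges to a centered normal law with variance
$$\sum_k\alpha_k(p_k\operatorname{Var}A_k+\operatorname{Var}A_k')=\mathsf V.$$
The success probability is therefore at most $\Phi(\Delta/\sqrt{\mathsf V})+o(1)$. ∎

## Appendix C: Proof of the Three-Slot Outer Bound

### A. Proof of Lemma 4

Write $f(\cdot\mid\cdot)$ for the true conditional densities of the destination's outputs. Fix $\delta\in(0,1)$. Call an outcome *good* if it is a success and
$$\begin{gathered}
\|S_1-S_2\|\le\delta\sqrt n,\qquad \|Z_3\|\le2\sqrt n,\qquad i_0\le\log M+\delta n,\\
f(Y_3\mid W,Y_1,Y_2)\ge e^{-\delta n}\varphi_1(Z_3).
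\end{gathered}$$

*Step 1: On success, the outcome is good.* By (20), only the last condition needs proof. The argument for (17), applied to $(W,Y)$ alone, shows that $f(Y\mid W)\ge q(Y)M/n$ on success. The ratio
$$\frac{f(Y_1,Y_2\mid W)}{\varphi_1(Y_1-X_1)\varphi_1(Y_2-X_2)}$$
has expectation 1, by the form of the density of $(W,Y,Z^\circ)$. So it is at most $n$ with probability at least $1-1/n$. Together these bounds give
$$f(Y_3\mid W,Y_1,Y_2)\ge n^{-2}Me^{-i_0}\varphi_1(Z_3),$$
and (20) completes the step.

*Step 2: A second good message lies in a short list.* Fix $j$. Let $\Omega$ consist of $T$, $Z_1'$, $Z_2'$, $Z_3$ and the other user's message. The pair $(W_j,\Omega)$ determines the outcome, and $W_j$ has law $\pi_j$ given $\Omega$.

Draw $\tilde W_j$ from $\pi_j$, independently of $W_j$ given $\Omega$. The outcomes $(W_j,\Omega)$ and $(\tilde W_j,\Omega)$ are exchangeable. They share $Y_1$, $Y_2$, $Z_3$ and the other user's signal in the joint slot. Their values of $X_3$ differ by a vector $e$ that does not depend on $Z_3$. If both outcomes are good, then $\|e\|\le2\delta\sqrt n$.

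The density $f(\cdot\mid W,Y_1,Y_2)$ is a mixture of unit-variance Gaussians whose centers have norm $O(\sqrt n)$. Comparing the components one at a time shows that, for $\|z\|\le2\sqrt n$ and $\|e\|\le2\delta\sqrt n$,
$$f(X_3+e+z\mid W,Y_1,Y_2)\ge e^{-K\delta n}f(X_3+z\mid W,Y_1,Y_2),$$
where $K$ depends only on $P_1,P_2$.

Fix all variables except $Z_3$, which is independent of them. Let $A$ be the set of values of $Z_3$ for which both outcomes are good. The probability that $Z_3\in A$ while $A$ has Gaussian measure below $1/n$ is at most $1/n$. When $A$ has measure at least $1/n$,
$$\int_Af(X_3+e+z\mid W,Y_1,Y_2)\,dz\ge e^{-(K+1)\delta n}/n.$$

For $z\in A$, the destination's estimate of message $j$ from $(Y_1,Y_2,X_3+e+z)$ is $\tilde W_j$. Let $\mathcal L$ be the list of values that this estimate takes with conditional probability at least $e^{-(K+2)\delta n}$ given $(W,Y_1,Y_2)$. We have shown that, for large $n$ and outside an event of probability $1/n$, two good outcomes imply $\tilde W_j\in\mathcal L$. The list has at most $e^{(K+2)\delta n}$ members, and it depends only on $(W,Y_1,Y_2)$.

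*Step 3: Two good messages have nearby codewords.* Put $v_w=x_j(w,T)-X_j$. Let $\mathcal E$ be the event that some $w\in\mathcal L$ satisfies
$$\|v_w\|^2>\rho n,\qquad \langle Z_j^\circ,v_w\rangle\ge\tfrac12(1-N_j)\|v_w\|^2. \tag{22}$$
Under $\mathbb Q$, the noise $Z_j^\circ$ is independent of $(W,Y,(v_w)_w)$. For $j=2$, this uses the fact that $T_1$ is a function of $(W,Y_1,Z_1^\circ)$. A Gaussian tail bound gives
$$\mathbb Q(\mathcal E\mid W,Y)\le\exp\Big\{(K+2)\delta n-\frac{(1-N_j)\rho n}{8N_j}\Big\}.$$
Choose $\delta$ so that $(K+3)\delta<(1-N_j)\rho/(8N_j)$. Then (17) with $t=\delta n$ shows that $\mathbb P(\text{good},\mathcal E)\to0$.

The vector $T_j-N_jY_j$ is the same in the two outcomes. By (16), the second inequality in (22) says that $(1-N_j)x_j(w,T)$ is at least as close to this vector as $(1-N_j)X_j$ is. One of the two messages is always at least as close as the other. By exchangeability and Step 2,
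$$\mathbb P(\text{both good},\ \tilde W_j\notin B_j)\le2\,\mathbb P(\text{good},\mathcal E)+2/n\to0. \tag{23}$$

*Step 4: Posterior mass.* Let $\mathcal G$ be the set of $w$ for which $(w,\Omega)$ is good. For every $\eta>0$,
$$\mathbb P(W_j\in\mathcal G,\ \pi_j(\mathcal G)<\eta)\le\eta.$$
By (23), $\mathbb E[\mathbf 1\{W_j\in\mathcal G\}\pi_j(\mathcal G\setminus B_j)]\to0$. Hence
$$\limsup_n\mathbb P(\text{good},\ \pi_j(B_j)<\eta/2)\le\eta.$$
Since $\eta$ is arbitrary, Step 1 completes the proof. ∎

### B. Proof of Theorem 4

Lemma 4 holds for every fixed $\rho$, so it also holds along some sequence $\rho_n\to0$. Use this sequence to define $B_j$, and put
$$J_j=\iota_j-\log\pi_j(B_j)=\log M_j-\log\sum_{w\in B_j}\exp\frac{\langle v_w,Z_j\rangle-\|v_w\|^2/2}{N_j}.$$
On success, $0\le J_j-\iota_j\le\log n$.

Let $\mathcal F_1=\sigma(W)$ and $\mathcal F_2=\sigma(W,Z_1)$. In a three-slot code, $B_j$, the vectors $v_w$ and the drift $d_j$ are $\mathcal F_j$-measurable, and $Z_j$ is independent of $\mathcal F_j$. The gradient of $J_j$ in $Z_j$ is a convex combination of the vectors $-v_w/N_j$ with $w\in B_j$. The Gaussian Poincaré inequality therefore gives
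$$\operatorname{Var}(J_j\mid\mathcal F_j)\le N_j\,\mathbb E\left[\|\nabla J_j\|^2\mid\mathcal F_j\right]\le\rho_nn/N_j=o(n).$$
Thus, on success, the shared information $\iota_j$ is fixed to within $o(\sqrt n)$ before slot $j$ begins.

Define the $\mathcal F_j$-measurable margin
$$a_j=\big(d_j-\mathbb E[J_j\mid\mathcal F_j]\big)/\sqrt n.$$
On success, $i_j-\iota_j=g_j+a_j\sqrt n+o(\sqrt n)$. Substituting into (18) and (19), and using Lemma 3, we obtain on success
$$\frac{g_j}{\sqrt n}\ge-a_j-o(1),\qquad \frac{g_0}{\sqrt n}\ge\theta_1a_1+\theta_2a_2-\Delta-o(1). \tag{24}$$

In the noise terms and in $h$, rescale each $X_k$ to have energy exactly $n\alpha_kp_k$, using a fixed direction if $X_k=0$. The change contributed by each slot is conditionally Gaussian, and by (21) it is $o(\sqrt n)$ on success. So (24) remains valid, and Lemma 2 now applies. We absorb the $o(1)$ terms of (24) by increasing $a_1$, $a_2$ and $\Delta$ by deterministic vanishing amounts.

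Condition on $\mathcal F_2$. By Lemma 2, whatever the value of $a_2$, the conditions on $g_2$ and $g_0$ hold with probability at most
$$F(\Delta-\theta_1a_1+h/\sqrt n)+o_{\mathbb P}(1).$$
The success probability is therefore at most
$$\mathbb E\left[\mathbf 1\{g_1/\sqrt n\ge-a_1\}\,F(\Delta-\theta_1a_1+h/\sqrt n)\right]+o(1).$$

Now condition on $W$, which fixes $a_1$. Since $F$ is monotone, continuous and takes values in $[0,1]$, the integrand is a mixture of indicators of quadrants in $(g_1,h)$. The uniform convergence in Lemma 2 bounds its expectation by $\Psi(\Delta)+o(1)$. The continuity of $\Psi$ removes the vanishing change in $\Delta$. ∎

## Appendix D: Proof of Proposition 1

Fix $u_1,u_2>0$ with $u_1+u_2=1$. Maximize $t$ over nonnegative $\alpha_k,E_j,e_j$ with $\sum_k\alpha_k=1$ and $E_j+e_j=P_j$, subject to
$$tu_j\le\alpha_jC\Big(\frac{E_j}{\alpha_jN_j}\Big),\qquad t\le\sum_j\alpha_jC\Big(\frac{E_j}{\alpha_j}\Big)+\alpha_3C\Big(\frac{(\sqrt{e_1}+\sqrt{e_2})^2}{\alpha_3}\Big).$$
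The right sides, extended by continuity, are concave, and the program is strictly feasible.

Put $P_\Sigma=(\sqrt{P_1}+\sqrt{P_2})^2$. By Jensen's inequality,
$$t\le C(P_1+P_2+2\sqrt{e_1e_2})\le C(P_\Sigma).$$
Taking $\alpha_j=E_j$ small shows that the optimal $t$ tends to $C(P_\Sigma)$ as $N_1,N_2\to0$, uniformly in $u$. At an optimum, it follows that $e_j\to P_j$ and $E_j\to0$. Since $\alpha C(P_\Sigma/\alpha)$ is strictly increasing in $\alpha$, also $\alpha_3\to1$. Moreover, $\alpha_j,E_j>0$ because $tu_j>0$. So all variables are positive when $N_1,N_2$ are small.

Define
$$p_j=\frac{E_j}{\alpha_j},\qquad p_3=\frac{(\sqrt{e_1}+\sqrt{e_2})^2}{\alpha_3},\qquad b_j=\frac{\sqrt{e_j}}{\sqrt{e_1}+\sqrt{e_2}}.$$
Let $\theta_1,\theta_2,\theta_0\ge0$ be Lagrange multipliers for the three rate constraints. They are not all zero. Stationarity in the energies reads
$$\frac{\theta_j}{2(N_j+p_j)}+\frac{\theta_0}{2(1+p_j)}=\theta_0\mu_j.$$
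Thus $\theta_0>0$, and we scale it to 1. Stationarity in the $\alpha_k$ gives the rest of (3).

If $\theta_j=0$, then $\nu=C(p_j)-\mu_jp_j<C(p_j)-\mu_3p_j\le\nu$, which is impossible. So all three constraints are tight, and (2) holds for $R=tu$.

By (3), $p_j$ maximizes the concave function $\theta_jC(p/N_j)+C(p)-\mu_jp$, and the maximum is $\nu$. Evaluating at $p=1$ gives
$$\theta_j\le\frac{\nu+\mu_j}{C(1/N_j)}.$$
As $N_1,N_2\to0$, we have $p_3\to P_\Sigma$ and $b_j\to\sqrt{P_j/P_\Sigma}$, uniformly in $u$. Hence $\theta_j\to0$, while $\mu_j-\mu_3$ has a positive limit. This proves (4) for all $u$ once $N_1,N_2$ are small enough.

Finally, discarding messages at random does not increase the expected average error probability. Theorems 1 and 3 then show that smaller multiples of $u$ are achievable and larger ones are not. So $tu$ is the boundary point on this ray. ∎
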